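# Convolutional Compressed Sensing in All Local Time-Frequency Bases Using One Deterministic Sequence

Claude

*Autonomous unpublished manuscript*

*Abstract*—Li, Gan and Ling proved that a deterministic filter followed by $\mathcal O(K\log^4N)$ random samples acquires all length-$N$ signals that are $K$-sparse in time or frequency. They asked what happens in other bases. We show that a Frank-Zadoff-Chu (FZC) filter whose root $\gamma$ gives $\gamma/N$ bounded partial quotients handles every orthonormal basis of windowed sinusoids with windows of bounded variation. This class contains the discrete cosine transform (DCT), block DCTs, the modified DCT (MDCT) and Haar wavelets. A single set of $\mathcal O(K\log N(\log\log N)^3)$ random samples gives the restricted isometry property in all these bases at once. A condition on $\gamma$ is necessary: the coherence with the Haar basis has the order of the fourth root of the largest partial quotient.

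## I. Introduction

In compressed sensing (CS), a signal $\mathbf x=\mathbf{\Psi s}\in\mathbb C^N$, with $\mathbf\Psi$ unitary and $\mathbf s$ having at most $K$ non-zero entries, is recovered from $M\ll N$ measurements $\mathbf{\Phi x}$ [2]. A convenient choice of $\mathbf\Phi$ is a convolution followed by random subsampling. A random filter works for any basis fixed in advance [3].

Li, Gan and Ling [1] replaced the random filter by a deterministic one. Their main theorem covers the time and frequency domains, and they added the DCT domain for the FZC sequence with root $\gamma=1$. They left open the extension to other roots and other bases, naming wavelets and the MDCT.

This paper answers that question and strengthens their theorem in two respects. One filter and one sampling set now serve a continuum of bases. In all of them, the number of measurements is within a factor $\mathcal O((\log\log N)^3)$ of optimal when $K\le N^{0.99}$.

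Section II recalls the known bounds, and Section III states our results. Section IV treats coherence and Section V treats restricted isometry. Section VI concludes, and three proofs are deferred to the appendices.

*Notation:* Let $j=\sqrt{-1}$, $e(x)=e^{2\pi jx}$, $\chi_\xi(t)=e(\xi t/N)$, $\mathcal U=\{\pm1,\pm j\}$ and $L=\lceil\log_2N\rceil$, with $N\ge16$. Vectors are functions on $\mathbb Z_N$. The Fourier matrix is $\mathbf F(p,q)=e(-pq/N)$, and $\mu(\cdot)$ is the largest modulus of a matrix entry. Averages over $\mathbb Z_N$ and over a subset $\Omega$ are written $\mathbb E_t$ and $\mathbb E_\Omega$. The corresponding densities are $\mathbb P_t,\mathbb P_\Omega$, and the root-mean-square norms are $\|\cdot\|_{\rm av},\|\cdot\|_\Omega$. The restriction of $z$ to $S$ is $z_S$. Constants $c,C>0$ may change between lines and are absolute unless stated otherwise.

## II. Review of Compressed Sensing

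### A. Uniform and Non-Uniform Recovery

*Definition 1 (RIP):* A matrix $\mathbf\Theta$ has the $(K,\delta)$ restricted isometry property if $\big|\|\mathbf{\Theta s}\|_2^2-1\big|\le\delta$ for all $K$-sparse unit vectors $\mathbf s$.

The RIP of order $\mathcal O(K)$ with small $\delta$ gives stable recovery of all $K$-sparse vectors, by $l_1$ minimization or greedy methods. It requires $M\ge cK\log(N/K)$ rows [10].

Let $\mathbf U^*\mathbf U=N\mathbf I$, and sample $M$ rows at random. For $\mu(\mathbf U)=\mathcal O(1)$, the count sufficient for the RIP was reduced from $\mathcal O(K\log^4N)$ [4] to $\mathcal O(K\log^2K\log N)$ in [5], [6]. Burstein, Iosevich and Krause [7] recently obtained $\mathcal O(K\log(2K)\log(2eN/K))$ when $\mu(\mathbf U)=1$. This is sharp for Walsh-Hadamard matrices over a wide range of $K$ [8], so coherence alone cannot give more. For a single signal the following suffices.

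*Theorem 1 ([9]):* A fixed $K$-sparse vector is recovered by $l_1$ minimization, with high probability, from $M\ge C\mu^2(\mathbf U)K\log N$ random rows.

### B. Deterministic Convolution

For a unimodular sequence $\sigma$, put
$$\mathbf A=N^{-1/2}\mathbf F^*\operatorname{diag}(\sigma)\mathbf F,\qquad \mathbf\Phi=M^{-1/2}\mathbf R_\Omega\mathbf A,\tag{1}$$
where $\mathbf R_\Omega$ keeps the entries in a uniformly random $M$-subset $\Omega$ of $\mathbb Z_N$. Then $\mathbf A$ is convolution with its first column $(a_t)$. Also $\|\mathbf{Ax}\|_{\rm av}=\|\mathbf x\|_2$ and $\|\mathbf{Ax}\|_\Omega=\|\mathbf{\Phi x}\|_2$.

*Theorem 2 ([1, Theorems 3 and 4]):* If $\mu(\mathbf A)=\mathcal O(1)$, then in the time or frequency domain $\mathcal O(K\log^4N)$ measurements give the RIP, and $\mathcal O(K\log N)$ give non-uniform recovery. For the FZC sequence with $\gamma=1$, the same holds in the Type-II DCT domain.

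## III. One Deterministic Filter for Many Bases

### A. Problem Formulation

From now on $\sigma$ is the FZC sequence with a root $\gamma$ coprime to $N$. Thus $\sigma_k=e(-\gamma k^2/2N)$ for even $N$, and $\sigma_k=e(-\gamma k(k+1)/2N)$ for odd $N$.

No fixed filter suits every basis, as $\mathbf\Psi=N^{-1/2}\mathbf A^*$ shows. We consider the following class.

*Definition 2 (Local bases):* Let $V\ge1$. A *$V$-atom* is a vector $g$ supported on $\ell\le N$ cyclically consecutive positions, on which
$$g(p_0+p)=\ell^{-1/2}w(p)e(\nu p),\qquad 0\le p<\ell,$$
with $\nu$ real, $w$ complex and $\max|w|+\sum_{p<\ell-1}|w(p+1)-w(p)|\le V$. A unitary matrix is *$V$-local* if each column is a $V$-atom or the real part of one.

Each column may have its own position, length, frequency and window. The time and Fourier bases are $1$-local. The Type-II DCT is $\sqrt2$-local, as are its block versions with arbitrary block lengths. The Haar basis is $3$-local, and the MDCT with a unimodal window is $6$-local. Other discrete wavelets qualify whenever their rescaled basis vectors have uniformly bounded variation.

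*Definition 3 (Index of a root):*
$$B=\max\{N/|uv|:\ u,v\text{ non-zero integers},\ v\equiv\gamma u \pmod N\}.\tag{2}$$

We have $B\ge2$. By the standard inequalities for convergents, $B$ is within $2$ of the largest partial quotient of $\gamma/N$. A root with $B\le5$ exists for every $N=2^k$ [12]. For example, $275/1024=[0;3,1,2,1,1,1,1,1,1,1,3]$. A root with $B\le52$ exists for a set of lengths of density one [13].

### B. Main Results

*Theorem 3 (Main theorem):* Let $0<\delta<1$ and $V\ge1$, and suppose $B\le B_0$. If
$$M\ge C(B_0,V,\delta)\,K\log N(\log\log N)^3,\tag{3}$$
then, with probability at least $1-1/N$, the matrix $\mathbf{\Phi\Psi}$ has the $(K,\delta)$-RIP **simultaneously for all** $V$-local $\mathbf\Psi$. A fixed $K$-sparse signal in such a basis is recovered by $l_1$ minimization, with high probability, when $M\ge CV^2\sqrt B\,K\log N$.

*Theorem 4 (Dependence on the root):*

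1. Every $V$-local basis satisfies $\mu(\mathbf{A\Psi})\le CVB^{1/4}$.
2. The Type-II DCT basis satisfies $\mu(\mathbf{A\Psi})\le C$ for every root.
3. For $N=2^k$ and every root, the Haar basis satisfies $\mu(\mathbf{A\Psi})\ge cB^{1/4}$. If $M\le c\sqrt B$, even the $(1,\frac12)$-RIP fails in this basis with probability at least $1/2$.

The root $\gamma=1$ has $B=N$. Its coherence with the Haar basis therefore has order $N^{1/4}$, although $\mu(\mathbf A)=1$. So Theorem 3 is false under the hypothesis of Theorem 2 alone.

### C. Potential Applications

An existing FZC system needs only a change of root. Since the RIP holds for all local bases on one event, the decoder may choose its block lengths or windows after acquisition. A signal of any length can be padded with zeros to a power of two. If the atoms of its basis do not wrap around, completing that basis with standard unit vectors keeps it local.

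### D. Connections With Existing Work

TABLE I. MEASUREMENTS SUFFICIENT FOR THE RIP WHEN $K=N^\alpha$, $0<\alpha<1$

| Source | Filter | Bases | Order of $M$ |
|---|---|---|---|
| [3] with [6] | Random | Any one fixed basis | $K\log^4N$ |
| [1] | FZC, $\gamma=1$ | Time, frequency, DCT | $K\log^4N$ |
| [1] with [6] | FZC, $\gamma=1$ | Time, frequency, DCT | $K\log^3N$ |
| [1] with [7] | FZC | Time, frequency | $K\log^2N$ |
| Theorem 3 | FZC, bounded $B$ | All local bases at once | $K\log N(\log\log N)^3$ |

Zhang, Gan, Sun and Ling [11] reach block DCT and Haar bases with another architecture, a Golay modulator followed by a random filter.

Several ingredients of our proof are borrowed. The estimate for quadratic sums goes back to Hardy and Littlewood [14]. The decomposition by amplitude comes from [5], [6]. Using one relative-entropy potential across all amplitudes is due to [7], and our mixing step follows [19]. Appendix B uses Maurey's sampling method, random dilations as in sparse Fourier algorithms [16], and Kitaev's phase estimation [17]. That cyclic groups contain few additively structured sets is a theme of [18].

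The new steps are a reduction of all local bases to a small family of modulated functions (Lemma 2), and a short description of the frequencies that cause large values in such a family (Lemma 3).

## IV. Coherence Analysis

The sequence $\sigma$ is $N$-periodic and satisfies $\sigma_{k+\xi}=\sigma_k\sigma_\xi e(-\gamma k\xi/N)$. Substitution in (1) gives
$$\mathbf A(\chi_\xi\mathbf x)(t)=\sigma_\xi\chi_\xi(t)(\mathbf{Ax})(t-\gamma\xi).\tag{4}$$
Hence the unitary map $(\Pi_\xi\mathbf x)(p)=\chi_\xi(p)\mathbf x(p+\gamma\xi)$ merely modulates the filter output:
$$\mathbf A\Pi_\xi\mathbf x=\sigma_\xi\,\chi_\xi\cdot\mathbf{Ax}.\tag{5}$$

*Lemma 1:* For every interval $J$ of at most $N$ integers and every real $\nu$,
$$\Big|\sum_{p\in J}a_pe(\nu p)\Big|\le C_0\min\big(B^{1/4}\sqrt{|J|},\ \sqrt N\big).$$

The proof is in Appendix A.

### A. Proof of Theorem 4

Summation by parts writes a window as $\sum_Jc_J1_J$, over subintervals of its support, with $\sum|c_J|\le V$. Lemma 1 then gives
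$$\|\mathbf Ag\|_\infty\le C_0V\min(B^{1/4},\sqrt{N/\ell})$$
for each atom $g$. The conjugate of an atom is an atom, so parts 1 and 2 follow.

For part 3 we may assume that $B$ is large. Let $u,v$ attain (2). Let $\ell$ be the power of two with $|v|\sqrt B/2<\ell\le|v|\sqrt B$, so that $2\le\ell\le N$. Let $\psi$ be the Haar wavelet on $[0,\ell)$. Then
$$(\Pi_u^k\psi)(p)=e\Big(\frac{kup+uvk(k-1)/2}{N}\Big)\psi(p+kv).$$
For $0\le k<k_0=\lceil c\sqrt B\rceil$, the shift is at most $2c\ell$, and the phase on the support is $\mathcal O(c)$. For small $c$ this gives $\|\Pi_u^k\psi-\psi\|_2\le0.1$.

Put $D=k_0^{-1}\sum_{k<k_0}(\sigma_u\chi_u)^k$. By (5), $\|(1-D)\mathbf A\psi\|_{\rm av}\le0.1$. The characters in $D$ are distinct because $|ku|<N$, so $\|D\|_{\rm av}^2=1/k_0$. The set $E=\{|D|\ge1/2\}$ therefore satisfies
$$\mathbb P_t(E)\le4/k_0,\qquad \mathbb E_t\big[|\mathbf A\psi|^21_{E^c}\big]\le0.04 .$$
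Thus $\|\mathbf A\psi\|_\infty^2\ge0.24k_0$. If $M\le k_0/16$, then $\Omega$ misses $E$ with probability at least $3/4$. By Markov's inequality, $\|\mathbf\Phi\psi\|_2^2\le1/4$ with probability at least $0.75-0.16>1/2$. ∎

Part 1 and Theorem 1 give the last assertion of Theorem 3.

### B. Structure of the Filtered Atoms

In this subsection constants may depend on $B_0$ and $V$, and $N$ is large. For a cyclic interval $J$ put
$$\phi_J=\mathbf A1_J\big/\big(C_0B^{1/4}\sqrt{|J|}\big).$$
There are at most $N^2$ such functions, and $|\phi_J|\le1$. Call $J$ *principal* if $J=[m\Delta,m'\Delta)$, where $\Delta\le N$ is a power of two and $m,m'$ are integers of modulus at most $2BL^2$. At most $L^6$ intervals are principal.

*Lemma 2:* If $\mathbf x$ is a unit vector that is $K$-sparse in a $V$-local basis, then $\mathbf{Ax}=\sum z_{J,\xi}\phi_J\chi_\xi$ with
$$\|z\|_1\le C\sqrt K,\qquad \|z\|_2^2\le CL^6,\qquad \sum_{J\text{ not principal}}\ \sum_\xi|z_{J,\xi}|\le C\sqrt K/L .$$

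*Proof:* We first move an atom $g$ close to the origin in both time and frequency. Dirichlet's theorem gives coprime $u,u'$ with $1\le u\le N/\ell$ and $|\gamma u-u'N|<\ell$. Either $u=N$ or (2) applies, and in both cases $u\ge N/(B\ell)$.

Let $\xi$ run through the $u$ consecutive integers starting at $\lfloor N\nu\rfloor$. Modulo $N$, the numbers $\gamma\xi$ lie within $\ell$ of $u$ equally spaced points. So one such $\xi$ satisfies
$$p_0+\gamma\xi\equiv p_1\pmod N,\qquad |p_1|\le\ell+\frac N{2u}\le B\ell,\qquad \Big|\nu-\frac\xi N\Big|\le\frac1\ell .$$
Assign this $\xi$ to $g$. The vector $\Pi_\xi^{-1}g$ is supported on $[p_1,p_1+\ell)$. Its residual frequency $\nu-\xi/N$ adds at most $2\pi V$ to the variation of its window. Summation by parts gives
$$\Pi_\xi^{-1}g=\ell^{-1/2}\sum_{J\subset[p_1,p_1+\ell)}c_J1_J,\qquad\sum|c_J|\le C.$$

Let $\Delta\ge1$ be the least power of two with $\Delta\ge\ell/L^2$. Each $J$ splits into at most one principal interval and at most two intervals of length at most $\Delta-1\le2\ell/L^2$. By (5), $\mathbf Ag$ is $\chi_\xi$ times a combination of the $\phi_J$. The coefficients have $l_1$ mass at most $C$, of which at most $C/L$ is non-principal. Summing over the columns in $\mathbf x=\mathbf{\Psi s}$ and using $\|\mathbf s\|_1\le\sqrt K$ proves the first and third bounds.

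The same splitting puts $g$ within distance $C/L\le1/2$ of the space $E_\xi=\Pi_\xi\operatorname{span}\{1_J:J\text{ principal}\}$. A column of $\mathbf\Psi$ is $g$ or $(g+\bar g)/2$. If one of its atoms is assigned $\xi$, the column lies within $1/2$ of $E_\xi+\overline{E_\xi}$, whose dimension is at most $2L^6$. By Bessel's inequality there are at most $3L^6$ such columns. Cauchy-Schwarz now gives $\sum_\xi(\sum_J|z_{J,\xi}|)^2\le CL^6\|\mathbf s\|_2^2$. ∎

## V. Restricted Isometry Analysis

### A. Modulated Dictionaries

Let $\{\phi_i\}$ be any family of at most $N^2$ functions bounded by $1$, of which at most $L^8$ are designated principal. For an index $q=(i,\xi)$, write $u_q=\phi_i\chi_\xi$, and call $q$ principal if $\phi_i$ is. Put $f_z=\sum z_qu_q$.

Call $q$ *exceptional* for $z$ if it is not principal or if $|z_q|>L^8/\sqrt K$. Let $\mathcal F$ consist of all $f_z$ with
$$\|f_z\|_{\rm av}\le1,\qquad\|z\|_1\le\sqrt K,\qquad\sum_{q\text{ exceptional}}|z_q|\le\sqrt K/L .$$

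*Theorem 5:* If $M\ge C(\delta)K\log N(\log\log N)^3$, then with probability at least $1-1/N$,
$$\big|\|f\|_\Omega^2-\|f\|_{\rm av}^2\big|\le\delta\quad\text{for all }f\in\mathcal F .$$

*Proof of Theorem 3:* In Lemma 2, the entries larger than $L^7/\sqrt K$ have $l_1$ mass at most $\|z\|_2^2\sqrt K/L^7\le C\sqrt K/L$. Hence $\mathbf{Ax}\in\mathcal F$ for large $N$, once $K$ is multiplied by a constant. The family $\{\phi_J\}$ does not depend on the basis, so Theorem 5 treats all bases together. Bounded $N$ is excluded by enlarging the constant in (3), since $M\le N$. ∎

It remains to prove Theorem 5. As before, we may take $N$ large and $K\le N$. We may also replace $\mathcal F$ by a subset that is a $1/N$-net in the supremum norm. Then $|\mathcal F|\le N^{CN}$, and we fix one representation $z$ for each member.

### B. Short Descriptions

Let $R\ge L^8$ be an integer.

*Definition 4 (Resonance):* Let $y$ have support $S$ consisting of principal indices, with $\|y\|_1=1$ and $\|y\|_\infty\le R/K$. It is *$(R,\theta)$-resonant* if there are a set $T\subset\mathbb Z_N$ of density $\tau\ge1/(RK\theta^2)$ and a map $d:T\to\mathcal U$ such that
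$$|f_y(t)|\ge\theta\ \ (t\in T),\qquad|b_q|\ge\theta\ \ (q\in S),\qquad\text{where } b_q=\frac1{|T|}\sum_{t\in T}d(t)\overline{u_q(t)}.$$

*Lemma 3 (Lists):* For $0<\theta\le1$ there is a random set $\Lambda$ of at most $KR^{21}$ indices such that every $(R,\theta)$-resonant $y$ satisfies
$$\Pr\big(\|y_\Lambda\|_1\ge\tfrac12\big)\ge\exp\big(-C\theta^{-2}\log N\log R\log\log N\big).$$

Put $\lambda_k=2^{-k}\sqrt K$ for $0\le k\le2L$.

*Lemma 4 (Approximation):* Each $f\in\mathcal F$ has approximants $h_0=0,h_1,\dots,h_{2L}$ with the following properties. For each $k\ge1$, the tuple $(h_1,\dots,h_k)$ is determined by a binary word of length $H_k$ in a prefix-free code that does not depend on $f$. Moreover,
$$\|h_k-h_{k-1}\|_\infty\le6\lambda_k,\qquad\mathbb P_t(|f-h_k|>2\lambda_k)\le\frac2{R\lambda_k^2},\tag{6}$$
$$\sum_k\lambda_k^2H_k\le CK\log N\log R\log\log N.\tag{7}$$

These lemmas are proved in Appendices B and C.

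### C. Proof of Theorem 5

We use one probability estimate. For $0\le G\le1$ and real $\beta$,
$$\mathbb E\exp(\beta M\,\mathbb E_\Omega G)\le\exp\big(M(e^\beta-1)\mathbb E_tG\big).$$
This follows from convexity for independent samples, and from [20, Theorem 4] for samples without replacement. Suppose functions $G$ are indexed by the words of a prefix-free code, with lengths $H(G)$. By the inequalities of Markov and Kraft, with probability at least $1-N^{-2}$ all of them satisfy
$$\beta\,\mathbb E_\Omega G\le(e^\beta-1)\mathbb E_tG+\frac{H(G)+2\log N}M.\tag{8}$$
We apply (8) to fewer than $N$ pairs of a family and a value of $\beta$. Let $\epsilon=c\delta$.

*1) Removing the error sets.* Let $R_i=L^{8\cdot2^i}$, and let $I\le C\log\log N$ be the first index with $R_I\ge N^6$. Let $h^i_k$ be the approximants for $R_i$, and put $h^i=h^i_{2L}$. We have $1/(4N^2)\le\lambda_{2L}\le1/N$. For $R_I$ and $k=2L$, the error set in (6) thus has density below $1/N$ and is empty. So $|f-h^I|\le2/N$ everywhere.

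The set $E_{k,i}=\{|h_k^{i+1}-h_k^i|>4\lambda_k\}$ has density at most $4/(R_i\lambda_k^2)$ and is determined by two codewords. Apply (8) to its indicator with $\beta=\frac12\log R_i$. Division by $\beta$ cancels the factor $\log R$ in (7), and we obtain
$$\sum_k\lambda_k^2\,\mathbb P_\Omega(E_{k,i})\le CL^{-3}+\frac{CK\log N\log\log N}M.$$
The same bound holds for $\mathbb P_t$.

If $k$ is the first index with $t\in E_{k,i}$, then (6) gives $|h^{i+1}(t)-h^i(t)|\le32\lambda_k$. If there is no such index, the difference is at most $4/N$. The triangle inequality over $i<I$ now gives, in both $\|\cdot\|_\Omega$ and $\|\cdot\|_{\rm av}$,
$$\|f-h^0\|\le CI\Big(L^{-3}+\frac{K\log N\log\log N}M\Big)^{1/2}\le\epsilon.\tag{9}$$

*2) Sampling $h^0$.* Let $G_k(t)=|h_k^0(t)|^2$ if $k$ is the first index with $|h^0_k(t)|\ge\lambda_k/\epsilon$, and let $G_k(t)=0$ otherwise. Put $G=\sum_kG_k$. By (6),
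$$G_k\le64\lambda_k^2/\epsilon^2,\qquad\big|\sqrt G-|h^0|\big|\le6\epsilon\sqrt G+1/(\epsilon N).\tag{10}$$
The function $G_k$ is determined by the $k$-th codeword. Apply (8) to $\epsilon^2G_k/(64\lambda_k^2)$ with $\beta=\pm\epsilon$, and sum over $k$ using (7):
$$|\mathbb E_\Omega G-\mathbb E_tG|\le\epsilon\,\mathbb E_tG+\frac{CK\log N(\log\log N)^2}{\epsilon^3M}\le\epsilon\,\mathbb E_tG+\epsilon .$$
By (9) and (10), $\mathbb E_tG\le2$, and so $\mathbb E_\Omega G\le3$. The same two estimates show that $\sqrt G$ and $|f|$ differ by at most $C\epsilon$ in both norms. Hence $\big|\|f\|_\Omega^2-\|f\|^2_{\rm av}\big|\le C\epsilon$. ∎

## VI. Conclusions

The continued fraction of $\gamma/N$ decides whether an FZC filter is incoherent with all local bases. When its partial quotients are bounded, one sampling set of nearly optimal size gives the RIP in all of them. We have not shown that the factor $(\log\log N)^3$ is necessary, and we have not treated real-valued filters.

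## Appendix A: Partial Gauss Sums

We use the following estimate of Fiedler, Jurkat and Körner [15]. If $r/q$ is in lowest terms and $|\alpha-r/q|\le q^{-2}$, then for every interval of $n$ integers and every real $\nu$,
$$\Big|\sum_pe(\alpha p^2+\nu p)\Big|\le C\big(n/\sqrt q+\sqrt q\big).\tag{11}$$

*Proof of Lemma 1:* Let $\gamma\gamma'\equiv1\pmod N$. Apply (4) to the unit impulse with $\xi=\gamma'$. This gives $a_t=\sigma_{\gamma'}e(\gamma't/N)a_{t-1}$. Since $\sum|a_t|^2=N$, the sequence $a_t$ is a unimodular quadratic phase with leading coefficient $\alpha=\gamma'/(2N)$. The reduced denominator of $\alpha$ is $N$ or $2N$, so (11) gives the bound $C\sqrt N$.

For $n=|J|<N$, take consecutive convergents $r/q$ and $r'/q'$ of $\alpha$ with $q\le n<q'$. The integer $v=\gamma'q-2Nr$ satisfies $0<|v|\le2N/q'$ and $\gamma v\equiv q\pmod N$. Hence $q'\le2Bq$ by (2). Using both convergents in (11) bounds the sum by
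$$C\min(n/\sqrt q,\sqrt{q'})\le C\sqrt n\,(q'/q)^{1/4}\le CB^{1/4}\sqrt n.\qquad∎$$

## Appendix B: Proof of Lemma 3

We describe $y$ by random points of $T$ taken from windows at offsets $1,2,4,\dots$. Doubling an offset squares the phase of each character. The points of one window therefore predict where $T$ lies in the next, and a new point costs only $\mathcal O(\log R)$ bits.

If $KR^{20}\ge N$, let $\Lambda$ contain all principal indices. Otherwise put $n=KR^{13}$, and let $\mathcal G$ be the grid of multiples of $1/(KR^{20})$ modulo $1$. Fix a resonant $y$. Throughout, $q=(i,\xi)$, and $\mathbb E_s$ is the average over $0\le s<n$.

*Step 1: Windows.* For a unit $\kappa$ of $\mathbb Z_N$ and $o_*\in\mathbb Z_N$, put $o_k=o_*+2^k$ for $0\le k\le L$. For each window $k\in\{*,0,\dots,L\}$ define
$$t_k(s)=o_k+\kappa s,\qquad T_k=\{0\le s<n:\ t_k(s)\in T\}.$$
A *label* is a pair $\ell=(i,\alpha)$ with $\phi_i$ principal and $\alpha\in\mathcal G$. Put $v_{k,\ell}(s)=\phi_i(t_k(s))e(\alpha s)$. The label of $q$ is $\ell_q=(i,\alpha_q)$, where $\alpha_q$ is a grid point nearest to $\kappa\xi/N$.

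Let $D(x)=\mathbb E_se(xs)$ and $\Gamma=\sum|y_q||y_{q'}||D(\alpha_q-\alpha_{q'})|$, summed over distinct $q,q'\in S$ with the same $i$. We claim that $\kappa$, $o_*$ and $S_0\subset S$ can be chosen so that, for every window,
$$|T_k|\ge\tau n/2,\qquad\|y_{S\setminus S_0}\|_1\le R^{-4},\qquad\Gamma\le R^{-4}/K,\tag{12}$$
$$\frac1{|T_k|}\sum_{s\in T_k}d(t_k(s))\overline{v_{k,\ell_q}(s)}=\rho_{k,q}\,b_q\,\chi_\xi(o_k),\qquad|\rho_{k,q}-1|\le R^{-2}\quad(q\in S_0),\tag{13}$$
$$\mathbb E_s\Big|f_y(t_k(s))-\sum_{q\in S}y_q\chi_\xi(o_k)v_{k,\ell_q}(s)\Big|^2\le R^{-4}/K.\tag{14}$$

Choose $\kappa$ and $o_*$ uniformly and independently. For non-zero $\eta\in\mathbb Z_N$, the point $\kappa\eta/N$ is uniform among the reduced fractions of some denominator $N'>1$. Euler's function satisfies $N'/\varphi(N')\le L+1$. Also $|D(x)|\le2/(n\operatorname{dist}(x_0,\mathbb Z))$ whenever $|x-x_0|\le1/n$. Summing a harmonic series gives
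$$\mathbb E_\kappa\max_{|x-\kappa\eta/N|\le1/n}|D(x)|\le CL^2/n\le CR/n.\tag{15}$$
Thus $\mathbb E\Gamma\le CR^{-12}/K$.

On the left side of (14), apply Cauchy-Schwarz over the at most $R$ values of $i$, use $|\phi_i|\le1$, and average over $o_*$. Its expectation is at most $CR\|y\|_2^2R^{-14}\le CR^{-12}/K$.

Next, the Fourier expansion of $d\bar\phi_i1_T$ gives
$$\frac1{\tau n}\sum_{s\in T_k}d(t_k(s))\overline{v_{k,\ell_q}(s)}=\sum_\eta b_{(i,\eta)}\chi_\eta(o_k)D(\kappa\eta/N-\alpha_q),$$
with $\sum_\eta|b_{(i,\eta)}|^2\le1/\tau$. Divide by $b_q\chi_\xi(o_k)$. By orthogonality in $o_*$ and (15), the quotient has mean square distance from $1$ at most
$$CR^{-14}+CR/(n\tau\theta^2)\le CR^{-11}.$$
Expanding $1_T$ gives the same bound for $|T_k|/(\tau n)$.

Let $S_0$ consist of those $q\in S$ whose quotient is within $R^{-2}/4$ of $1$ in every window. Chebyshev's inequality gives $\mathbb E\|y_{S\setminus S_0}\|_1\le CR^{-6}$. It also puts every $|T_k|/(\tau n)$ within $R^{-2}/4$ of $1$, except with probability $CR^{-6}$. By Markov's inequality, (12)–(14) hold together with probability $1-\mathcal O(R^{-2})$. Fix such a choice.

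We record one consequence. If possibly random coefficients satisfy $\mathbb E|z_q|^2\le C|y_q|^2$, then Cauchy-Schwarz over $i$ gives
$$\mathbb E\,\mathbb E_s\Big|\sum_qz_qv_{k,\ell_q}(s)\Big|^2\le R\big(\mathbb E\|z\|_2^2+C\Gamma\big).\tag{16}$$

*Step 2: A random message.* Put $r=\lceil\theta^{-2}\rceil$, $m=\lceil C_1\theta^{-2}\log N\rceil$ and $h=\lceil C_2\log\log N\rceil$, with large constants $C_1,C_2$. The message contains $(\kappa,o_*)$ and $h$ packets. Each packet contains $m$ *marks* and, for every window, two batches of $r$ *probes*. All are drawn independently, as follows.

- A probe of window $k$ is $(s,\zeta)$, with $s$ uniform in $T_k$ and $\zeta=d(t_k(s))$.
- A mark is $(\ell_q,\omega)$, with $q$ drawn with probability $|y_q|$. If $q\notin S_0$, then $\omega=0$. Otherwise $\omega$ is a random one of the four numbers $2^l(\pm1\pm j)$, with mean $y_q/(|y_q|b_q^2\bar b_q)$, where $|b_q|^{-3}\le2^l<2|b_q|^{-3}$.

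Here $0\le l\le2L$, because $\theta^{-2}\le RK<N$. Let $P$ be the law of the message.

A batch of window $k$ defines $Z(\ell)=r^{-1}\sum\zeta\,\overline{v_{k,\ell}(s)}$. For $q\in S_0$, the variable $Y_q=Z(\ell_q)/b_q$ is an average of $r$ independent terms bounded by $1/\theta$. By (13),
$$\mathbb EY_q=\rho_{k,q}\chi_\xi(o_k),\qquad\mathbb E|Y_q|^2\le3 .$$

*Step 3: Predicting window $k\ge1$.* In one packet, let $Z,Z'$ come from the two batches of window $k-1$, and let $Z''$ come from the first batch of window $*$. Define
$$\hat G(s)=\frac1m\sum_{\text{marks }(\ell,\omega)}\omega\,Z(\ell)Z'(\ell)\overline{Z''(\ell)}\,v_{k,\ell}(s),\qquad\hat T=\{s:|\hat G(s)|\ge\theta/32\}.$$
Say that the packet *catches* $s$ if $s\in\hat T$ and $|\hat T|\le CR^3|T_k|$. We show that, apart from a fraction $C/R$, each point of $T_k$ is caught with probability at least $c$.

The expectation of $\hat G$ over the marks is
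$$G(s)=\sum_{q\in S_0}y_qY_qY'_q\overline{Y''_q}\,v_{k,\ell_q}(s).$$
Each summand of $\hat G$ is bounded, uniformly in $s$, by a variable with second moment at most $C$. Symmetrization and the maximal inequality for Rademacher sums give the first bound below, and (16) gives the second:
$$\mathbb E\max_s|\hat G-G|\le C\sqrt{\log N/m},\qquad\mathbb E\,\mathbb E_s|G|^2\le CR^2/K.\tag{17}$$

Since $2o_{k-1}-o_*=o_k$,
$$\mathbb EG(s)=\sum_{q\in S_0}y_q\,\rho_{k-1,q}^2\,\bar\rho_{*,q}\,\chi_\xi(o_k)\,v_{k,\ell_q}(s).$$
These coefficients differ from those in (14) by a vector of squared $l_2$ norm at most $CR^{-3}/K$. So (12), (14) and (16) give $\mathbb E_s|\mathbb EG(s)-f_y(t_k(s))|^2\le CR^{-2}/K$. The number of $s\in T_k$ with $|\mathbb EG(s)|<\theta/2$ is therefore at most $Cn/(R^2K\theta^2)\le C|T_k|/R$. Fix any other $s\in T_k$.

We need an elementary fact. Let $X$ be an average of $r$ i.i.d. complex variables with mean $x$ and modulus at most $Ar|x|$, where $A\ge1$. Then
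$$\Pr(|X|\ge|x|/2)\ge c(A)>0.\tag{18}$$
Indeed, $\mathbb E|X-x|^4\le3(\operatorname{Var}X)^2+4A^2|x|^2\operatorname{Var}X$. Hence $\mathbb E|X|^4\le C(A)(\mathbb E|X|^2)^2$, and the Paley-Zygmund inequality gives (18).

Reveal the three batches in turn. Let $G_l$ be the conditional mean of $G(s)$ after $l$ batches. We show by induction that $\Pr(|G_l|\ge2^{-l-1}\theta)\ge p_l$ for absolute constants $p_l>0$, starting with $p_0=1$.

Given the first $l-1$ batches, $G_l$ is an average of $r$ i.i.d. terms with mean $G_{l-1}$. The terms are bounded by $U_l/\theta$. Here $U_l$ is the sum over $q\in S_0$ of $|y_q|$ times the moduli of the other two factors among $Y_q,Y'_q,Y''_q$, with unrevealed factors replaced by their means. We have $\mathbb EU_l\le3$. So with probability at least $p_{l-1}/2$, both $U_l\le6/p_{l-1}$ and $|G_{l-1}|\ge2^{-l}\theta$. Since $r\ge\theta^{-2}$, (18) then applies with $A=48/p_{l-1}$, which completes the induction.

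Thus $|G(s)|\ge\theta/16$ with probability at least $p_3$. For large $C_1$, (17) shows that with probability at least $p_3/2$ this holds together with $\max|\hat G-G|\le\theta/64$ and $\mathbb E_s|G|^2\le CR^2/K$. Then $s\in\hat T$. Also $\hat T\subset\{|G|\ge\theta/64\}$, so $|\hat T|\le CnR^2/(K\theta^2)\le CR^3|T_k|$.

*Step 4: The cost of the message.* Define a law $Q$ on messages that does not depend on $y$. Under $Q$, the pair $(\kappa,o_*)$, the marks, all signs $\zeta$, and the positions in windows $*$ and $0$ are independent and uniform on their alphabets. For $k=1,\dots,L$ in order, positions in window $k$ are drawn independently from an equal mixture of $h+1$ uniform laws. One is on $[0,n)$, and the others are on the sets $\hat T$ of the $h$ packets. An empty $\hat T$ is replaced by $[0,n)$.

We bound the relative entropy $\mathrm{KL}(P\|Q)$ by the chain rule.

- The pair $(\kappa,o_*)$ and the windows $*$ and $0$ contribute at most $Chr\log N$.
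- A mark has at most $CKR^{22}$ possible values. Two independent marks coincide with probability at most $\|y\|_2^2+\Gamma\le2R/K$. By Jensen's inequality, each mark contributes at most $C\log R$.
- A probe of window $k\ge1$ has log-likelihood ratio at most $C\log R$ if some packet catches it, and at most $C\log N$ in any case. The packets are independent under $P$, so the probe escapes all of them with probability at most $C/R+(1-c)^h\le C/L$. Its contribution is at most $C\log R$.

In total,
$$\mathrm{KL}(P\|Q)\le Ch(m+rL)\log R\le C\theta^{-2}\log N\log R\log\log N.\tag{19}$$

*Step 5: The list.* Let $Z_k$ be the average of $Z$ over all $2h$ batches of window $k$. Put $(i,\xi)$ in $\Lambda$ if some label $\ell=(i,\alpha)$ makes
$$Z_k(\ell)\,\overline{Z_*(\ell)}\,\overline{\chi_\xi(2^k)}$$
non-zero with argument in $(-\pi/4,\pi/4)$ for all $0\le k\le L$.

Each label admits at most one $\xi$. If it admitted $\xi\ne\xi'$, the distance from $2^k(\xi-\xi')/N$ to $\mathbb Z$ would stay below $1/4$. It would then double at each step and reach at least $2^L/N\ge1$, which is impossible. So $|\Lambda|\le KR^{21}$ for every message.

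Let $q\in S_0$. For large $C_2$, Hoeffding's inequality shows that, with $P$-probability at least $0.9$, every $Z_k(\ell_q)$ is within $\theta/10$ of its mean. By (13), each then equals $b_q\chi_\xi(o_k)$ up to a relative error of $1/5$. Since $2\arcsin(1/5)<\pi/4$, this puts $q$ in $\Lambda$.

The expected $l_1$ mass of $y$ outside $\Lambda$ is thus at most $0.1+R^{-4}\le1/4$. The event $E=\{\|y_\Lambda\|_1\ge1/2\}$ therefore has $P(E)\ge1/2$. Finally,
$$\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2 .$$
By (19), the list of a message drawn from $Q$ has the required property. ∎

## Appendix C: Proof of Lemma 4

*Codebooks.* For $\theta\in\{1,\frac12,\frac14,\dots\}$, apply Lemma 3 with $R^5$ in place of $R$, and write its probability bound as $e^{-H}$. Draw $\lceil2N^3e^H\rceil$ independent lists. At most $|\mathcal F|2^{N^3}\le e^{N^3}$ vectors have the form $z_S/\|z_S\|_1$ with $f_z\in\mathcal F$. By a union bound, some outcome contains, for each $(R^5,\theta)$-resonant vector among them, a list carrying at least half its mass. Fix these codebooks. Naming $\theta$ and a list takes at most $C\theta^{-2}\log N\log R\log\log N$ bits.

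*The state.* Fix $f=f_z$. The encoder keeps a set $\mathcal D$ of indices, initially the exceptional ones. Splitting real and imaginary parts by sign, write
$$f_{z_{\mathcal D}}=4\sqrt K\sum_{q\in\mathcal D,\ \zeta\in\mathcal U}p(q,\zeta)\,\zeta u_q,\qquad p\ge0,\quad\sum p\le\sqrt2/4 .$$
Give the remaining probability, which exceeds $1/2$, to a null symbol representing the zero function.

The decoder keeps a probability vector $\tilde p$ on the null symbol and all pairs $(q,\zeta)$. It represents the function $g=4\sqrt K\sum\tilde p(q,\zeta)\zeta u_q$. Initially $\tilde p$ gives mass $1/2$ to the null symbol and is uniform elsewhere. The potential $\mathrm{KL}(p\|\tilde p)$ is non-negative and starts at most at $\log2+L^{-1}\log(8N^3)\le C$.

At each level $\lambda=\lambda_1,\dots,\lambda_{2L}$, the encoder makes list moves while possible, then corrections while possible, and then sends a stop symbol.

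*List moves.* Suppose $T_0=\{|f-f_{z_{\mathcal D}}|>\lambda\}$ has density $\tau_0>1/(R\lambda^2)$. Choose $d:T_0\to\mathcal U$ with $\operatorname{Re}\bar d\,(f-f_{z_{\mathcal D}})\ge0.7\lambda$. Over $S\subset\operatorname{supp}z\setminus\mathcal D$ and $T\subset T_0$, maximize
$$\operatorname{Re}\mathbb E_t\big[1_T\,\bar d\,f_{z_S}\big]-\frac{\lambda\tau}4-\frac{\lambda\tau_0}4\sqrt W,\qquad\tau=\mathbb P_t(T),\quad W=\frac{\|z_S\|_1}{\sqrt K}\le1 .$$
Taking both sets as large as allowed shows that the maximum is at least $\lambda\tau_0/5$.

Deleting a point of $T$ cannot increase the maximum, so $|f_{z_S}|\ge\lambda/4$ on $T$. Deleting $q\in S$ lowers $\sqrt W$ by at least $|z_q|/(2\sqrt{KW})$ and lowers the first term by at most $\tau|z_q||b_q|$. Hence $|b_q|\ge\lambda/(8\sqrt{KW})$ on $S$.

The indices in $S$ are not exceptional, so $\|f_{z_S}\|_{\rm av}^2\le R\|z_S\|_2^2\le R^2W$. Cauchy-Schwarz in the first term gives $R^2W\tau\ge\lambda^2\tau_0^2/25$. Using $\tau\le\tau_0$ and $W\le1$ in turn,
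$$W\ge\frac1{25R^3},\qquad\lambda^2\tau\ge\frac1{25R^4}.$$
Let $\theta\le1$ be the power of two with $\theta\le\lambda/(8\sqrt{KW})<2\theta$, and let $y=z_S/\|z_S\|_1$. Then $|f_y|\ge\theta$ on $T$, $\|y\|_\infty\le25R^4/K$ and $\tau K\theta^2\ge1/(6400R^4)$. So $y$ is $(R^5,\theta)$-resonant.

The encoder names a list $\Lambda$ with $\|y_\Lambda\|_1\ge1/2$ and adds $S\cap\Lambda$ to $\mathcal D$. The decoder updates
$$\tilde p\leftarrow(1-R^{-4})\,\tilde p+R^{-4}\,\mathrm{Unif}(\Lambda\times\mathcal U).$$
This move takes at most $CKW\lambda^{-2}\log N\log R\log\log N$ bits. It transfers $l_1$ mass at least $W\sqrt K/2$ to $\mathcal D$. So $\sum W\le2$ over all levels, and there are at most $50R^3$ list moves.

In one list move, the old terms of the potential grow by at most $2R^{-4}$ through the change of $\tilde p$. Lowering the null mass of $p$ does not raise its term, since $x\log(x/x')$ increases in $x\ge1/2$ when $x'\le1$. Each new term has $p\le R/(4K)$ and $\tilde p\ge1/(4KR^{109})$, so it is at most $110\,p\log R$. All list moves together therefore add at most $C\log R$ to the potential.

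*Corrections.* Suppose $|f_{z_{\mathcal D}}(t)-g(t)|>\lambda$ at some $t$. The encoder sends $t$ and a sign $\zeta'\in\mathcal U$ with $\operatorname{Re}\zeta'(f_{z_{\mathcal D}}(t)-g(t))\ge\lambda/2$. This takes $C\log N$ bits.

Put $X(q,\zeta)=\operatorname{Re}\zeta'\zeta u_q(t)\in[-1,1]$, with $X=0$ at the null symbol. Put $\eta=\lambda/(8\sqrt K)$, so that $\mathbb E_pX-\mathbb E_{\tilde p}X\ge\eta$. The decoder multiplies $\tilde p$ by $e^{\eta X}$ and normalizes. By Hoeffding's lemma, the potential changes by
$$-\eta\,\mathbb E_pX+\log\mathbb E_{\tilde p}e^{\eta X}\le-\eta^2/2=-\lambda^2/(128K).$$
So the process terminates, and the sum of $\lambda^2$ over all corrections is at most $CK\log R$.

*The approximants.* The $k$-th codeword is the transcript through the $k$-th stop symbol, and these words form a prefix-free code. Since $\sum_{l\ge k}\lambda_l^2\le\frac43\lambda_k^2$, the costs of the two kinds of move give (7).

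Let $g_k$ be the decoder's function at the $k$-th stop symbol. No move is possible there, so
$$\mathbb P_t(|f-g_k|>2\lambda_k)\le1/(R\lambda_k^2).$$
Set $h_k(t)=g_k(t)$ if $|g_k(t)-h_{k-1}(t)|\le6\lambda_k$, and set $h_k(t)=h_{k-1}(t)$ otherwise. If $|f(t)-g_l(t)|\le2\lambda_l$ for all $l\le k$, then induction from $|f|\le\lambda_0$ gives $h_k(t)=g_k(t)$. Summing the error densities over $l\le k$ proves (6). ∎
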